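# How many tangent directions survive an inexact restoration?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Inexact Restoration Method, the tangent step is usually taken in the null space of the constraint Jacobian at a point that need not be feasible. We ask how large this null space can be kept when the feasible set is a compact smooth manifold, described by any $C^\infty$ system of equations with a Lipschitzian error bound. The best dimension that can be guaranteed near the manifold is a topological invariant. It is at most the stable span of the manifold, with equality when the codimension exceeds the dimension.

If $\ell$ directions are lost, then for every such system and every objective with Lipschitz gradient, the limits of admissible runs form a set of positive $\ell$-dimensional Hausdorff measure, however small the positive restoration tolerances are. On the Grassmann manifold of $N\times N$ projectors of rank $1\le p\le N/2$, directions are lost unless $p=1$ and $N\in\{2,4,8\}$, and all are lost if $\binom Np$ is odd. We also give an enlarged tangent subspace with which all limit points of the non-monotone method are KKT points, for every such system.

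**Keywords.** Inexact Restoration Method · Approximate Gradient Projection · Error bound · Grassmann manifold · Stable span

**AMS Classification.** 90C30 · 65K05 · 57R25

## 1 Introduction

We study the problem

$$\text{Minimize } f(x),\quad\text{subject to } H(x)=0 \text{ and } x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is compact and convex. Let $\Gamma$ be the feasible set and $h(x)=\|H(x)\|$, with the Euclidean norm. The following assumptions are in force throughout.

**(H1)** $\Gamma$ is a compact $C^\infty$ submanifold without boundary, of codimension $c$ with $0<c<n$, contained in the interior of $\Omega$.

**(H2)** $f$ is continuously differentiable and $\nabla f$ is Lipschitz on $\Omega$. We put $G=\max_\Omega\|\nabla f\|$.

**(H3)** $H$ is $C^\infty$ and, for some $\kappa>0$,
$$\operatorname{dist}(x,\Gamma)\le\kappa\, h(x)\quad\text{for all }x\in\Omega. \tag{2}$$

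A map $H$ whose zero set in $\Omega$ is $\Gamma$ and which satisfies (H3) will be called a *description* of $\Gamma$. The number of equations is arbitrary. Lemma 1 shows that (2) is exactly what makes the restoration phase possible for all objectives.

The Inexact Restoration Method (IRM) of Martínez and Pilotta [13] first moves from $x_k$ to a point $y_k$ with $h(y_k)\le r\,h(x_k)$. It then decreases $f$ along a direction $d_k$ in
$$S(y_k)=\ker\nabla H(y_k).$$
Fischer and Friedlander [6] gave a line-search version. Francisco, Gonçalves, Bazán and Paredes [7] combined it with the non-monotone rule of Zhang and Hager [19]. They obtain $h(x_k)\to0$ and $d_k\to0$, and hence the Approximate Gradient Projection (AGP) condition of [14].

One of the test sets in [7] is posed on the Grassmann manifold of orthogonal projectors, as in electronic structure calculations [8]. It is solved with $r=0$, at the cost of an eigendecomposition per iteration. Could the restoration have been inexact there? If the usual equations $X^2=X$, $\operatorname{tr}X=p$ do not allow it, would other equations?

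To answer this we count directions. Let $s(H)$ be the largest integer such that $\dim S(y)\ge s(H)$ on some neighbourhood of $\Gamma$. Our results are as follows.

- The maximum of $s(H)$ over all descriptions is an invariant $\sigma$ of the normal bundle (Theorem 1). If $c>\dim\Gamma$, it equals the stable span of $\Gamma$ (Lemma 5).
- Let $\ell=\dim\Gamma-\sigma$ and $r>0$. For every description and every objective, the limits of runs with admissible restored points form a set of positive $\ell$-dimensional Hausdorff measure (Theorem 2). If $\ell\ge1$ and the stationary points are countable, some of these limits are not stationary.
- An enlargement of $S(y)$ makes all limit points stationary under (H1)–(H3) alone (Theorem 3). Near $\Gamma$, its unit vectors violate the linearized constraints by $O(h(y))$. If $\ell\ge1$, a violation of order $o(h(y))$ cannot recover the lost directions.
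- For Grassmann manifolds, $\ell=0$ only for the projective spaces of dimensions 1, 3 and 7 (Corollary 2). With the usual equations and Newton restoration, the failure takes an explicit form on the linear eigenvalue problem (Theorem 4).

In particular, the identity $\operatorname{Proj}_{S(y_*)}\nabla f(y_*)=0$ at limit points, displayed after Theorem 3 of [7], needs a further hypothesis when $r>0$. The sequential AGP property, the conclusion under the Mangasarian–Fromovitz condition and the experiments of [7] are not affected.

The closest results in optimization are local. Andreani, Martínez, Ramos and Silva [2] identify the weakest condition, at a given point and for given constraints, under which AGP implies KKT. Stronger sequential conditions for the IRM are obtained in [3]. The elimination of redundant constraints is studied in [4], and Behling and Iusem [5] show that an error bound forces the zero set to be locally a manifold.

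On the global side, it is classical that a regular level set has trivial normal bundle [9], and the stably parallelizable Grassmannians were determined in [18]. These facts rule out regular equations. They do not say how much a redundant system loses, or which objectives are affected. We know of no earlier answer to either question.

We now fix the notation. The tangent and normal spaces of $\Gamma$ at $x$ are $T_x\Gamma$ and $\mathcal N_x$. The normal bundle
$$\mathcal N=\{(x,v)\mid x\in\Gamma,\ v\in\mathcal N_x\}$$
is a manifold of dimension $n$. A point $x\in\Gamma$ is *stationary* if $\nabla f(x)\in\mathcal N_x$. By Lemma 1, this is the KKT condition for (1).

Let $q(\Gamma)$ be the least $q$ for which some continuous map $\mathcal N\to\mathbb R^q$ is linear and injective on each $\mathcal N_x$. Then $c\le q(\Gamma)\le n$, and we define
$$\sigma=n-q(\Gamma),\qquad \ell=\dim\Gamma-\sigma=q(\Gamma)-c. \tag{3}$$
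Thus $\ell=0$ means that $\mathcal N$ is trivial. Write $\underline{\mathbb R}^j$ for the trivial bundle of rank $j$. The *stable span* $\operatorname{span}^0\Gamma$ is the largest $s$ such that $T\Gamma\oplus\underline{\mathbb R}$ has $s+1$ pointwise independent continuous sections; see [17].

Section 2 states the algorithm and Section 3 contains the general results. Section 4 applies them to the matrix problems of [7], and Section 5 concludes.

## 2 Description of the method

Algorithm 1 is the method of [7], with the additional descent test and the type of directions recommended there. We leave the search subspace $V(y)$ as a parameter. The standard choice is $V=S$. The penalty function is
$$\phi(x,\theta)=\theta f(x)+(1-\theta)h(x).$$

**Algorithm 1 – Non-monotone IRM with search subspaces $V$**

The data are $r,\eta_{\max}\in[0,1)$, $\beta>0$, $\theta_0,\alpha\in(0,1)$, $\mu,\bar\mu\in(0,1]$ and $x_0\in\Omega$. Put $C_0=\phi(x_0,\theta_0)$ and $Q_0=1$. For $k=0,1,\dots$ do the following.

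**Step 1. Restoration.** Find $y_k\in\Omega$ with
$$h(y_k)\le r\,h(x_k),\qquad f(y_k)\le f(x_k)+\beta h(x_k). \tag{4}$$

**Step 2. Penalty parameter.** Let $\theta_{k+1}$ be the first of $\theta_k,\theta_k/2,\dots$ with
$$\phi(y_k,\theta_{k+1})\le\phi(x_k,\theta_{k+1})+\tfrac{1-r}{2}\big(h(y_k)-h(x_k)\big). \tag{5}$$

**Step 3. Direction.** Find $d_k\in V(y_k)$ with $y_k+d_k\in\Omega$ and
$$\langle\nabla f(y_k),d_k\rangle\le-\mu\|d_k\|^2, \tag{6}$$
$$\|d_k\|\ge\bar\mu\min\big\{\|\operatorname{Proj}_{V(y_k)}\nabla f(y_k)\|,\ \operatorname{dist}(y_k,\partial\Omega)\big\}. \tag{7}$$

**Step 4. Line search.** Put $\mathcal T_k=\max\{C_k,\phi(x_k,\theta_{k+1})\}$. Let $t_k$ be the first of $1,1/2,\dots$ for which $x_{k+1}=y_k+t_kd_k$ satisfies
$$\phi(x_{k+1},\theta_{k+1})\le\mathcal T_k+\tfrac{1-r}{2}\big(h(y_k)-h(x_k)\big), \tag{8}$$
$$\theta_{k+1}f(x_{k+1})\le\mathcal T_k+\theta_{k+1}\alpha t_k\langle\nabla f(y_k),d_k\rangle. \tag{9}$$

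**Step 5. Averaging.** Choose $\eta_k\in[0,\eta_{\max}]$ and put
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\big(\eta_kQ_k\mathcal T_k+\phi(x_{k+1},\theta_{k+1})\big)/Q_{k+1}.$$

A *run* is any sequence generated according to these rules. Step 3 is always possible: take $-\operatorname{Proj}_{V(y_k)}\nabla f(y_k)$, shortened if necessary to length $\operatorname{dist}(y_k,\partial\Omega)$.

The line search needs the following property of $V$, for some $\bar\gamma>0$:
$$h(y+d)\le h(y)+\bar\gamma\|d\|^2\quad\text{whenever } y,\,y+d\in\Omega \text{ and } d\in V(y). \tag{10}$$
Let $K>0$ be a Lipschitz constant of both $\nabla f$ and $\nabla H$ on $\Omega$. Then $V=S$ satisfies (10) with $\bar\gamma=K/2$.

## 3 Convergence Analysis

We use the tubular neighbourhood theorem [9] freely. Every $y$ close to $\Gamma$ has a unique representation $y=x+v$ with $(x,v)\in\mathcal N$ and $v$ small, and then $\operatorname{dist}(y,\Gamma)=\|v\|$. The letter $M$ denotes positive constants that may increase from line to line.

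The first lemma justifies (H3).

**Lemma 1.** *Let $H$ be any $C^\infty$ map whose zero set in $\Omega$ is $\Gamma$. The following are equivalent.*

*(a) The error bound (2) holds for some $\kappa$.*

*(b) $\ker\nabla H(x)=T_x\Gamma$ for every $x\in\Gamma$.*

*(c) For every $f$ satisfying (H2), there are $r\in[0,1)$ and $\beta>0$ such that Step 1 can be carried out from every point of $\Omega$.*

**Proof:** Under (a), a nearest point of $\Gamma$ satisfies (4) for any $r$ and any $\beta\ge\kappa G$. This gives (c).

Assume (c). The inclusion $T_x\Gamma\subset\ker\nabla H(x)$ always holds. If (b) fails, then $\nabla H(x)v=0$ for some $x\in\Gamma$ and some unit $v\in\mathcal N_x$. For large $M$, the function
$$f(z)=-\langle v,z-x\rangle+M\|z-x\|^2$$
is nonnegative on $\Gamma$. Apply Step 1 repeatedly, starting from $z_0=x+\varepsilon v$. The resulting points satisfy $h(z_j)\le r^jh(z_0)$ and $f(z_j)\le f(z_0)+\beta h(z_0)/(1-r)$. Their limit points lie in $\Gamma$, and $h(z_0)=O(\varepsilon^2)$. Hence $0\le-\varepsilon+O(\varepsilon^2)$, which is false for small $\varepsilon>0$.

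Under (b), Taylor's formula and the compactness of $\Gamma$ give (2) in a tubular neighbourhood. On the rest of $\Omega$, $h$ is bounded away from zero. This gives (a). □

Applying (2) at $x+\varepsilon v$ and letting $\varepsilon\to0$, we also obtain
$$\|\nabla H(x)v\|\ge\|v\|/\kappa\quad\text{for }(x,v)\in\mathcal N. \tag{11}$$

The next lemma is the convergence theory of [6, 7] in summable form. We include its short proof.

**Lemma 2.** *Suppose that $V$ satisfies (10) and that Step 1 is carried out at every iteration. Then Steps 2 and 4 terminate, $\sum_k h(x_k)<\infty$ and $\sum_k\|d_k\|^2<\infty$.*

**Proof:** By (4),
$$\phi(y_k,\theta)-\phi(x_k,\theta)\le\big(\theta(\beta+1-r)-(1-r)\big)h(x_k).$$
So (5) holds once $\theta\le(1-r)/(2(\beta+1-r))$. Consequently $\theta_k$ is halved finitely often and has a final value $\bar\theta>0$.

Let $0<t\le\min\{1,\,2(1-\alpha)\mu/K,\,\bar\theta\alpha\mu/\bar\gamma\}$. By (6) and (10),
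$$f(y_k+td_k)\le f(y_k)+\alpha t\langle\nabla f(y_k),d_k\rangle,\qquad \phi(y_k+td_k,\theta_{k+1})\le\phi(y_k,\theta_{k+1}).$$
Together with (5) and $\theta_{k+1}f(y_k)\le\phi(y_k,\theta_{k+1})\le\mathcal T_k$, these inequalities give (8) and (9). Hence $t_k\ge\bar t$ for some $\bar t>0$.

For large $k$, put $g_k=\mathcal T_k-\phi(x_{k+1},\bar\theta)\ge0$. Then $C_{k+1}=\mathcal T_k-g_k/Q_{k+1}\ge\phi(x_{k+1},\bar\theta)$. Since $Q_{k+1}\le1/(1-\eta_{\max})$,
$$\mathcal T_{k+1}=C_{k+1}\le\mathcal T_k-(1-\eta_{\max})g_k .$$
As $\mathcal T_k$ is bounded below, $\sum g_k<\infty$. Finally, (8) and (9) give
$$\tfrac12(1-r)^2h(x_k)\le g_k,\qquad \bar\theta\alpha\mu\bar t\,\|d_k\|^2\le g_k+h(x_{k+1}),$$
and both series converge. □

To see what $d_k\to0$ means, we must understand $S(y)$ as $y$ approaches $\Gamma$. Define
$$\Phi:\mathcal N\to\mathbb R^m,\qquad\Phi(x,v)=\nabla H(x)v,$$
$$S_*(x,v)=\big\{\xi\in T_x\Gamma\ \big|\ \nabla^2H(x)[v,\xi]\in\operatorname{range}\nabla H(x)\big\}.$$
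The space $S_*(x,v)$ is the kernel of the operator used in the theory of 2-regularity [11], taken here along a normal direction. It does not change when $v$ is multiplied by a nonzero scalar.

**Lemma 3.** *Let $(x,v)\in\mathcal N$.*

*(a) The map $(\xi,w)\mapsto\xi$ is an isomorphism from $\ker D\Phi(x,v)$ onto $S_*(x,v)$. In particular, $\dim S_*(x,v)=n-\operatorname{rank}D\Phi(x,v)$.*

*(b) There is $M$ such that, for all small $\varepsilon>0$ and all $d\in\mathbb R^n$,*
$$\operatorname{dist}\big(d,S_*(x,v)\big)\le M\Big(\varepsilon\|d\|+\frac{\|\nabla H(x+\varepsilon v)d\|}{\varepsilon}\Big). \tag{12}$$

**Proof:** (a) In a tangent vector $(\xi,w)$ to $\mathcal N$ at $(x,v)$, the component $\xi\in T_x\Gamma$ is arbitrary. For given $\xi$, the component $w$ ranges over a translate of $\mathcal N_x$. We have
$$D\Phi(x,v)(\xi,w)=\nabla^2H(x)[v,\xi]+\nabla H(x)w .$$
By Lemma 1, $\nabla H(x)$ maps each translate of $\mathcal N_x$ bijectively onto $\operatorname{range}\nabla H(x)$. So this expression vanishes for exactly one $w$ if $\xi\in S_*(x,v)$, and for none otherwise.

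(b) Put $e=\|\nabla H(x+\varepsilon v)d\|$ and write $d=\xi+u$ with $\xi\in T_x\Gamma$ and $u\in\mathcal N_x$. Taylor's formula gives
$$\nabla H(x+\varepsilon v)d=\nabla H(x)u+\varepsilon\nabla^2H(x)[v,d]+O(\varepsilon^2\|d\|).$$
By (11), $\|u\|\le M(e+\varepsilon\|d\|)$.

Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}\nabla H(x))^\perp$. Apply $\Pi$ to the expansion, divide by $\varepsilon$ and use the bound on $u$. This yields
$$\|\Pi\nabla^2H(x)[v,\xi]\|\le M(e/\varepsilon+\varepsilon\|d\|).$$
The linear map $\xi\mapsto\Pi\nabla^2H(x)[v,\xi]$ on $T_x\Gamma$ does not depend on $\varepsilon$ and has kernel $S_*(x,v)$. Hence $\operatorname{dist}(\xi,S_*(x,v))$ obeys a bound of the same form, and (12) follows. □

Let $q_H$ be the largest rank of $D\Phi$ on $\mathcal N$. The key step is that $q_H$ generic linear combinations of the equations already detect every normal vector. It is a smooth analogue of the passage to minimal reductions of ideals [16].

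**Lemma 4.** *For almost every $B\in\mathbb R^{q_H\times m}$, the map $\Psi=B\Phi$ is injective on each $\mathcal N_x$, and $D\Psi$ has rank $q_H$ at some point. In particular, $q_H\ge q(\Gamma)$.*

**Proof:** Let $\mathcal N'=\{(x,v)\in\mathcal N\mid v\ne0\}$. By (11), $\Phi$ does not vanish on $\mathcal N'$. Therefore $(z,B)\mapsto B\Phi(z)$ is a submersion from $\mathcal N'\times\mathbb R^{q_H\times m}$ to $\mathbb R^{q_H}$. By the parametric transversality theorem [9, Ch. 2, §3], zero is a regular value of $B\Phi|_{\mathcal N'}$ for almost every $B$.

Fix such a $B$ and suppose that $B\Phi(z)=0$ at some $z=(x,v)\in\mathcal N'$. The range of $D\Phi(z)$ has dimension at most $q_H$. It contains the nonzero vector
$$D\Phi(z)(0,v)=\Phi(z),$$
which $B$ annihilates. So $BD\Phi(z)$ has rank less than $q_H$, contradicting regularity. Thus $\Psi$ has no zero on $\mathcal N'$. Being linear on each $\mathcal N_x$, it is injective there.

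For the second property, fix $z_0$ with $\operatorname{rank}D\Phi(z_0)=q_H$. Almost every $B$ is injective on the range of $D\Phi(z_0)$. □

We can now count the surviving directions.

**Theorem 1.** *The maximum of $s(H)$ over all descriptions of $\Gamma$ equals $\sigma$. More precisely:*

*(a) For every description there are $x\in\Gamma$, a unit $v\in\mathcal N_x$ and $\tau>0$ with the following property. If $y=x+\varepsilon v$ and $\varepsilon>0$ is small, then every subspace on which $\|\nabla H(y)d\|\le\tau h(y)\|d\|$ has dimension at most $\sigma$. In particular, $\dim S(y)\le\sigma$.*

*(b) If a description is real analytic on $\mathbb R^n$, then $\dim S(y)\le\sigma$ for almost every $y\in\mathbb R^n$.*

*(c) Some description satisfies $\dim S(y)\ge\sigma$ for all $y$ near $\Gamma$.*

**Proof:** (a) The rank $q_H$ is attained on an open subset of $\mathcal N$, hence at some $(x,v)$ with $v\neq0$. By Lemmas 3 and 4,
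$$\dim S_*(x,v)=n-q_H\le\sigma,$$
and we may normalize $v$. Since $h(y)\le M\varepsilon$, (12) gives $\operatorname{dist}(d,S_*(x,v))\le M(\varepsilon+\tau)\|d\|$ on the subspace in question. If $M(\varepsilon+\tau)<1$, the orthogonal projection onto $S_*(x,v)$ is injective on that subspace.

(b) By (a), some minor of $\nabla H$ of order $n-\sigma$ is not identically zero. It is analytic, so it is nonzero almost everywhere.

(c) Let $\iota:\mathcal N\to\mathbb R^{q(\Gamma)}$ be continuous, and linear and injective on each fibre. Approximating its matrix uniformly on $\Gamma$, we may take $\iota$ smooth. Let $\chi$ be a smooth function with compact support in a tubular neighbourhood, equal to 1 near $\Gamma$. Define
$$H_1(x+v)=\chi(x+v)\,\iota(x,v)$$
in the neighbourhood and $H_1=0$ elsewhere, and put $H=(H_1,1-\chi)$.

The zero set of $H$ is $\Gamma$ and condition (b) of Lemma 1 holds, so $H$ is a description. Near $\Gamma$ its last component vanishes identically. There $\operatorname{rank}\nabla H\le q(\Gamma)=n-\sigma$. □

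A standard bundle argument identifies $\sigma$ with an intrinsic invariant.

**Lemma 5.** *We have $\sigma\le\operatorname{span}^0\Gamma$, with equality if $c>\dim\Gamma$. If the Stiefel–Whitney class $w_j(T\Gamma)$ is nonzero, then $\ell\ge j$.*

**Proof:** We use the cancellation theorem [10, Ch. 9, §1]: stably isomorphic real vector bundles over $\Gamma$ of the same rank, greater than $\dim\Gamma$, are isomorphic.

By (3), there is a bundle $\mathcal E$ of rank $\ell$ with $\mathcal N\oplus\mathcal E\cong\underline{\mathbb R}^{q(\Gamma)}$. Adding $T\Gamma$ gives
$$\underline{\mathbb R}^n\oplus\mathcal E\cong T\Gamma\oplus\underline{\mathbb R}^{q(\Gamma)}.$$
Hence $w_j(T\Gamma)=w_j(\mathcal E)=0$ for $j>\ell$. By cancellation, $T\Gamma\oplus\underline{\mathbb R}\cong\mathcal E\oplus\underline{\mathbb R}^{\sigma+1}$, so $\sigma\le\operatorname{span}^0\Gamma$.

Conversely, write $T\Gamma\oplus\underline{\mathbb R}\cong\mathcal E'\oplus\underline{\mathbb R}^{s+1}$ with $s=\operatorname{span}^0\Gamma$. Then $\mathcal N\oplus\mathcal E'$ is stably trivial, of rank $n-s\ge c$. If $c>\dim\Gamma$, it is trivial, and so $q(\Gamma)\le n-s$. □

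Theorem 1 alone leaves open whether the lost directions matter for a given objective. To settle this, put
$$Z_f=\{x\in\Gamma\mid\nabla f(x)\perp S_*(x,v)\text{ for some nonzero }v\in\mathcal N_x\}.$$

**Theorem 2.** *Let $H$ be any description and let $f$ satisfy (H2).*

*(a) The set $Z_f$ has positive $\ell$-dimensional Hausdorff (outer) measure.*

*(b) Let $x_*\in Z_f$, $r\in(0,1)$ and $\beta>\kappa G$, and prescribe any tolerances $r_k\in(0,r]$. There are a starting point $x_0$ and restored points $y_k$ that give a run of Algorithm 1 with $V=S$, whatever admissible choices are made in Steps 3 and 5. This run satisfies*
$$h(y_k)\le r_kh(x_k),\qquad\|y_k-x_k\|=O(h(x_k)),\qquad \lim x_k=\lim y_k=x_*.$$

Recall that $\beta\ge\kappa G$ is the range in which exact projection is guaranteed to satisfy (4). So the failure does not come from a permissive choice of $\beta$.

**Proof:** (a) Put $q=q_H$ and take $\Psi$ from Lemma 4. Its image has nonempty interior in $\mathbb R^q$. Since $\Gamma$ is compact, $\|\Psi(x,v)\|\ge\|v\|/M$, so the level sets of $\Psi$ are compact. By Sard's theorem, the nonzero regular values in the image form a set $\mathcal U$ of positive Lebesgue measure.

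Let $u\in\mathcal U$. Then $L=\Psi^{-1}(u)$ is a nonempty compact manifold without boundary. On $L$,
$$q=\operatorname{rank}D\Psi\le\operatorname{rank}D\Phi\le q,$$
so the tangent space of $L$ is $\ker D\Psi=\ker D\Phi$. Let $(x,v)$ minimize $f(x)$ over $L$. Then $v\ne0$, and Lemma 3(a) gives $\nabla f(x)\perp S_*(x,v)$. Thus $x\in Z_f$. We have shown that
$$\mathcal U\subset\Psi\big(\{(x,v)\in\mathcal N\mid x\in Z_f\}\big). \tag{13}$$

Suppose that $Z_f$ has $(q-c)$-dimensional Hausdorff measure zero. Then $Z_f\times\mathbb R^c$ has $q$-dimensional Hausdorff measure zero. Indeed, a covering set of diameter at most $\delta$ can be multiplied by the $O(\delta^{-c})$ cubes of side $\delta$ that cover a unit cube. In local trivializations of $\mathcal N$, the map $\Psi$ is locally Lipschitz. So the right-hand side of (13) is a null set, a contradiction. Since $q-c\ge\ell$, (a) follows.

(b) Choose a unit $v\in\mathcal N_{x_*}$ with $\nabla f(x_*)\perp S_*(x_*,v)$, and put $y(\varepsilon)=x_*+\varepsilon v$. For small $\varepsilon>0$,
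$$\varepsilon/\kappa\le h(y(\varepsilon))\le M\varepsilon .$$
By (12) and (H2), for every $d$,
$$|\langle\nabla f(y(\varepsilon)),d\rangle|\le M\big(\varepsilon\|d\|+\|\nabla H(y(\varepsilon))d\|/\varepsilon\big). \tag{14}$$

Let $d\in S(y(\varepsilon))$ satisfy (6) and $y(\varepsilon)+d\in\Omega$. Put $x^+=y(\varepsilon)+td$ with $t\in[0,1]$. Inequality (14) gives first $\|d\|\le M\varepsilon$ and then $|\langle\nabla f(y(\varepsilon)),d\rangle|\le M\varepsilon^2$. By Taylor's formula,
$$f(x^+)\ge f(y(\varepsilon))-M\varepsilon^2,\qquad h(x^+)\ge\varepsilon/\kappa-M\varepsilon^2 .$$

Fix $M$ so that all these bounds hold. Since $\beta>\kappa G$, there is $\bar\varepsilon>0$ such that, whenever $0<\varepsilon'<\varepsilon\le\bar\varepsilon$, we have $h(x^+)\ge\varepsilon/(2\kappa)$ and
$$f(y(\varepsilon'))-f(x^+)\le G\varepsilon+M\varepsilon^2\le\beta h(x^+).$$
In addition,
$$h(y(\varepsilon'))\le2\kappa M\,\frac{\varepsilon'}{\varepsilon}\,h(x^+),\qquad\|y(\varepsilon')-x^+\|\le2\kappa(1+M)\,h(x^+).$$

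Now set
$$\varepsilon_{-1}=\bar\varepsilon,\qquad\varepsilon_k=\min\Big\{\frac12,\frac{r_k}{2\kappa M}\Big\}\varepsilon_{k-1},\qquad x_0=y(\varepsilon_{-1}),\qquad y_k=y(\varepsilon_k).$$
Each $x_k$ has the form $x^+$ with $\varepsilon=\varepsilon_{k-1}$; for $k=0$ take $d=0$. So Step 1 holds with tolerance $r_k$ at every iteration, and Lemma 2 applies. Since $\varepsilon_k\to0$, both sequences converge to $x_*$. □

We turn to the remedy. Discarding small singular values is a known way to identify the rank of degenerate constraints [12]. By itself it does not ensure (10), because $h$ may grow to first order along the retained directions. We therefore truncate inside
$$E(y)=\{d\mid\langle H(y),\nabla H(y)d\rangle=0\}.$$
Let $J_E:E(y)\to\mathbb R^m$ be the restriction of $\nabla H(y)$, and define
$$\widetilde S(y)=\text{the sum of the eigenspaces of }J_E^{*}J_E\text{ with eigenvalue at most }h(y). \tag{15}$$
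This definition uses only $H(y)$ and $\nabla H(y)$. Clearly $S(y)\subset\widetilde S(y)$, with equality on $\Gamma$.

**Lemma 6.** *The choice $V=\widetilde S$ satisfies (10) with $\bar\gamma=(K+1)/2$. Moreover, there is $M$ such that, for $y$ near $\Gamma$ with nearest point $x\in\Gamma$,*
$$\dim\widetilde S(y)=\dim\Gamma,\qquad\big\|\operatorname{Proj}_{\widetilde S(y)}-\operatorname{Proj}_{T_x\Gamma}\big\|\le Mh(y),$$
*and $\|\nabla H(y)d\|\le Mh(y)\|d\|$ for all $d\in\widetilde S(y)$.*

**Proof:** Write $J=\nabla H(y)$ and $h=h(y)$. For $d\in\widetilde S(y)$,
$$\|H(y)+Jd\|^2=h^2+\|Jd\|^2\le h^2+h\|d\|^2\le\big(h+\tfrac12\|d\|^2\big)^2 .$$
Taylor's formula now gives (10).

The other claims are clear on $\Gamma$. Let $y=x+u$ with $u\in\mathcal N_x$ and $\varepsilon=\|u\|>0$ small, so that $\varepsilon/\kappa\le h\le M\varepsilon$. All estimates below are uniform in $x$. With $J_0=\nabla H(x)$, the space $E(y)$ is the orthogonal complement of
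$$J^TH(y)=J_0^TJ_0u+O(\varepsilon^2).$$
The leading term lies in $\mathcal N_x$ and has norm at least $\varepsilon/\kappa^2$, by (11). Hence projection onto $E(y)$ moves the unit vectors of $T_x\Gamma$ by $O(\varepsilon)$. The image of $T_x\Gamma$ is therefore a subspace of $E(y)$, of dimension $\dim\Gamma$, on which $\|Jd\|\le M\varepsilon\|d\|$.

On the other hand, every subspace of larger dimension contains a nonzero $d\in\mathcal N_x$, and for such a vector $\|Jd\|\ge\|d\|/(2\kappa)$. By the Courant–Fischer theorem, $J_E^*J_E$ has $\dim\Gamma$ eigenvalues at most $M^2\varepsilon^2$, and its other eigenvalues are at least $1/(4\kappa^2)$. For small $\varepsilon$, the threshold $h$ lies strictly between these bounds. This proves the claims on the dimension and on $\|Jd\|$.

Finally, $\|J_0d\|\le M\varepsilon\|d\|$ on $\widetilde S(y)$. By (11), unit vectors of $\widetilde S(y)$ lie within $O(\varepsilon)$ of $T_x\Gamma$. The two spaces have the same dimension, so their projectors differ by $O(\varepsilon)$. □

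**Theorem 3.** *Let $H$ be any description and $r\in[0,1)$. Consider a run of Algorithm 1 with $V=\widetilde S$, and let $\bar y_k$ be a point of $\Gamma$ nearest to $y_k$. Then*
$$\sum_kh(x_k)<\infty,\qquad\sum_k\big\|\operatorname{Proj}_{T_{\bar y_k}\Gamma}\nabla f(\bar y_k)\big\|^2<\infty .$$
*All limit points of $\{x_k\}$ and $\{y_k\}$ are KKT points of (1). The same conclusions hold for $V=S$ if $r=0$ or $s(H)=\dim\Gamma$.*

**Proof:** By Lemmas 2 and 6, the sequences $h(x_k)$, $h(y_k)$ and $\|d_k\|^2$ are summable. By (2) and (H1), $\operatorname{dist}(y_k,\partial\Omega)$ is eventually bounded away from zero. Since $d_k\to0$, the minimum in (7) is eventually its first term. Lemma 6, (2) and (H2) then give
$$\big\|\operatorname{Proj}_{T_{\bar y_k}\Gamma}\nabla f(\bar y_k)\big\|\le\|d_k\|/\bar\mu+Mh(y_k)$$
for large $k$. This proves the summability. Since $y_k-\bar y_k\to0$ and $x_{k+1}-y_k\to0$, all limit points are stationary.

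If $r=0$ or $s(H)=\dim\Gamma$, then $S(y_k)=\widetilde S(y_k)$ for large $k$, and the same argument applies to $V=S$. □

When $\ell\ge1$, the order $h(y)$ in the last bound of Lemma 6 is optimal. By Theorem 1(a), subspaces on which $\|\nabla H(y)d\|=o(h(y))\|d\|$ cannot keep more than $\sigma$ dimensions near $\Gamma$. By (14), the projection of $\nabla f$ onto such subspaces tends to zero along a ray ending at any given point of $Z_f$.

Theorems 1–3 combine into the following alternative.

**Corollary 1.** *Consider Algorithm 1 with $V=S$, $r\in(0,1)$ and $\beta>\kappa G$.*

*(a) If $\ell=0$, there is a description for which, for every objective, all limit points of all runs are stationary.*

*(b) If $\ell\ge1$, then for every description and every objective whose stationary points have $\ell$-dimensional Hausdorff measure zero, some run converges to a non-stationary point.*

## 4 Matrix test problems

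We now apply these results to the two matrix manifolds used in [7]. Matrix spaces carry the Frobenius norm.

### 4.1 Arbitrary equations for the Grassmann manifold

Let
$$\Gamma=\{X\in\mathbb R^{N\times N}\mid X^2=X,\ X^T=X,\ \operatorname{tr}X=p\}.$$
The map $X\mapsto I-X$ exchanges $p$ and $N-p$, so we assume $1\le p\le N/2$. The ambient space may consist of all matrices or of the symmetric ones. In both cases
$$c\ge\tfrac12\big(p^2+(N-p)^2+N\big)>p(N-p)=\dim\Gamma,$$
so $\sigma=\operatorname{span}^0\Gamma$.

If $N$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, let $\rho(N)=8i+2^j$ be the Radon–Hurwitz number. The topological computations in the next proof are classical (see [15, 17, 18]), and we include them for completeness.

**Corollary 2.** *The largest number $\sigma$ of tangent directions that a description of the Grassmann manifold can retain satisfies the following.*

*(a) If $\binom Np$ is odd, then $\sigma=0$.*

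*(b) If $p\ge2$, then $\sigma\le p(N-p)-(N-2p+2)$.*

*(c) If $p=1$, then $\sigma=\rho(N)-1$.*

*In particular, $\ell=0$ if and only if $p=1$ and $N\in\{2,4,8\}$.*

**Proof:** (a) The manifold has a decomposition into $\binom Np$ cells, and its top Stiefel–Whitney number is its Euler characteristic modulo 2 [15, §§6, 11]. So $w_{\dim\Gamma}(T\Gamma)\ne0$, and Lemma 5 applies.

(b) The tangent space at a $p$-plane $P$ is $\operatorname{Hom}(P,P^\perp)$. Consider the planes $L\oplus\mathbb R^{p-1}$, where $L$ is a line in $\mathbb R^{N-p+1}$. They form a copy of $\mathbb{RP}^{N-p}$. Over it, $T\Gamma$ is the sum of $\operatorname{Hom}(L,L^\perp)$ and $p-1$ copies of $L^\perp$. With $a=w_1(L)$, its total Stiefel–Whitney class is
$$(1+a)^{N-p+1}(1+a)^{-(p-1)}=(1+a)^{N-2p+2}.$$
Since $2\le N-2p+2\le N-p$, the class $a^{N-2p+2}$ is nonzero. Lemma 5 gives $\ell\ge N-2p+2$.

(c) For odd $N$ this follows from (a), so let $N$ be even. We have $T\Gamma\oplus\underline{\mathbb R}\cong\operatorname{Hom}(L,\mathbb R^N)$ [15, §4]. Sections of this bundle are odd maps $\mathbb S^{N-1}\to\mathbb R^N$.

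We use the theorems of Radon–Hurwitz and Adams [1]: the sphere $\mathbb S^{N-1}$ has $\rho(N)-1$ pointwise independent linear tangent fields, and does not have $\rho(N)$ pointwise independent continuous ones. The linear fields and the identity map are odd, so $\sigma\ge\rho(N)-1$.

Conversely, orthonormalizing $\sigma+1$ independent sections gives an odd map from $\mathbb S^{N-1}$ to the manifold $\mathcal F$ of orthonormal $(\sigma+1)$-frames. If $\sigma+1=N$, we use positively oriented frames, changing the sign of the last vector when needed. The degrees of the first vectors of maps $\mathbb S^{N-1}\to\mathcal F$ form a subgroup of $\mathbb Z$, namely the image of $\pi_{N-1}(\mathcal F)$.

This subgroup contains an odd number, because odd self-maps of a sphere have odd degree. It also contains 2, the degree of the first column of $I-2xx^T$ for even $N$. So it contains 1. By homotopy lifting, the bundle $\mathcal F\to\mathbb S^{N-1}$ has a section. This provides $\sigma$ independent tangent fields, and therefore $\sigma\le\rho(N)-1$.

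The final assertion holds because, for $N\ge2$, $\rho(N)=N$ only when $N\in\{2,4,8\}$. □

For example, if $N=2^j-1$, all the numbers $\binom Np$ are odd. Then every polynomial description has $S(Y)=\{0\}$ at almost every $Y$. Part (b) covers all the Grassmann instances tested in [7].

### 4.2 The usual equations with Newton restoration

The restored points in Theorem 2 are admissible, but we chose them. Here we show that a standard restoration also fails, even from a feasible start.

We work with symmetric matrices and take
$$H(X)=(X^2-X,\ \operatorname{tr}X-p),\qquad\Omega=\{X\mid\|2X-I\|_2\le R\},$$
where $R>1$ and $\|\cdot\|_2$ is the spectral norm. Every $D\in S(Y)$ satisfies $YD+DY=D$, that is, it anticommutes with $2Y-I$. At feasible points these matrices are exactly the tangent vectors, so $H$ is a description. The Newton step for $X^2=X$ is
$$X\mapsto X^2(2X-I)^{-1}. \tag{16}$$

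**Theorem 4.** *Apply Algorithm 1 with $V=S$, $r=1/4$ and $\beta\ge G$ from a feasible $X_0=UU^T$, where $U\in\mathbb R^{N\times p}$. Let each $Y_k$ be obtained from $X_k$ by any finite positive number of steps (16).*

*(a) Suppose that the first direction $D_0$ has rank $2p$, and let $W$ be its range. Then (4) holds at every iteration, and the ranges of all $X_k$ and $Y_k$ lie in $W$.*

*(b) Let $f(X)=\operatorname{tr}(AX)$ with $A$ symmetric, and let $D_0$ be a positive multiple of $-\operatorname{Proj}_{S(X_0)}A$. If $[U,\ AU,\ A^2U]$ has rank $3p$, then no limit point is stationary. For $N\ge3p$ and any fixed $U$, this rank condition holds for almost every $A$.*

**Proof:** (a) We have $Y_0=X_0$. The tangent vector $D_0$ exchanges the range and the kernel of $X_0$. As it has rank $2p$, the space $W$ contains the range of $X_0$.

Say that a symmetric matrix $X$ has property (P) if

- $X$ vanishes on $W^\perp$,
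- $X^2-X$ is positive definite on $W$, and
- the spectrum of $(2X-I)|_W$, with multiplicities, is symmetric about zero.

In that case $\operatorname{tr}X=p$ and $h(X)=\|X^2-X\|$.

Step (16) acts on the eigenvalues $z$ of $2X-I$ by $z\mapsto(z+1/z)/2$. This map is odd, fixes $\pm1$, and sends each $z>1$ into $(1,z)$. So it preserves (P) and keeps such matrices in $\Omega$. It multiplies $z^2-1$ by $(z^2-1)/(4z^2)<1/4$. Over any number of steps, the corresponding eigenvalue of $X$ moves by at most $(|z|-1)/2\le(z^2-1)/4$. Thus, if $X_k$ has (P), so does $Y_k$, and
$$h(Y_k)\le h(X_k)/4,\qquad\|Y_k-X_k\|\le h(X_k).$$
These inequalities give (4).

We now prove by induction that $X_{k+1}$ has (P) for all $k\ge0$. For $k=0$, both $Y_0$ and $D_0$ vanish on $W^\perp$. For $k\ge1$, the direction $D_k$ anticommutes with $2Y_k-I$, so it commutes with $Y_k^2-Y_k$. It therefore preserves $\ker(Y_k^2-Y_k)=W^\perp$. On that space $2Y_k-I=-I$, and anticommutation forces $D_k$ to vanish there.

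In both cases $X_{k+1}$ vanishes on $W^\perp$, and
$$X_{k+1}^2-X_{k+1}=Y_k^2-Y_k+t_k^2D_k^2$$
is positive definite on $W$.

It remains to check the spectrum. Put $Z=(2Y_k-I)|_W$ and $F=2t_kD_k|_W$. The matrix $Z$ is invertible and has symmetric spectrum, also for $k=0$. Each odd power of $Z+F$ is a linear combination of products $Z^iF^j$ with $i+j$ odd. All of them have zero trace:

- If $j$ is odd, conjugation by $Z$ changes the sign of the product.
- If $j>0$ is even, then $\operatorname{tr}(Z^iF^j)=\operatorname{tr}(FZ^iF^{j-1})=-\operatorname{tr}(Z^iF^j)$.
- If $j=0$, the trace vanishes by the symmetry of the spectrum of $Z$.

So $Z+F$ has symmetric spectrum, which completes the induction.

(b) Here $D_0$ is a nonzero multiple of $(I-X_0)AX_0+X_0A(I-X_0)$. It has rank $2p$, and $W=\operatorname{range}[U,\ AU]$. A stationary projector has an $A$-invariant range. By (a), a stationary limit point would give an eigenvector $Ua+AUb$ of $A$, with $a,b\in\mathbb R^p$. But the equation
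$$AUa+A^2Ub=\lambda(Ua+AUb)$$
and the rank condition force first $b=0$ and then $a=0$.

The rank condition says that certain polynomials in $A$ do not all vanish, so it suffices to exhibit one example. Extend $U$ to a matrix $[U,U_2,U_3]$ with $3p$ orthonormal columns. Take $A$ symmetric with $AU=U_2$, $AU_2=U+U_3$ and $AU_3=U_2$. □

In the situation of (b), the whole run can do no better than one Rayleigh–Ritz step on $\operatorname{range}[U,\ AU]$. Taking more Newton steps does not change this. By Theorem 3, exact restoration or the subspace (15) gives stationary limit points.

### 4.3 Orthogonality constraints

For the Stiefel manifold, $H(X)=X^TX-I$ has a Jacobian of rank $p(p+1)/2$ at every $X$ of full column rank. Hence $s(H)=\dim\Gamma$ and $\ell=0$. Theorem 3 applies with $V=S$ for every $r\in[0,1)$. The eigenvalue problem therefore tolerates inexact restoration with null-space directions when it is posed on orthonormal bases. When it is posed on projectors, Corollaries 1 and 2 apply instead.

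## 5 Conclusion

Under (H1)–(H3), the number of tangent directions that the best system of equations retains near the feasible manifold is determined by the normal bundle. When the codimension exceeds the dimension, it is the stable span. Any deficit gives non-stationary limits of admissible runs, for every description and every objective with countably many stationary points. On Grassmann manifolds, with three exceptions, neither tighter positive tolerances nor another fixed description removes this defect. The subspace (15) removes it without changing the penalty function or the line search.

Our negative results use $C^\infty$ constraints, through Sard's theorem, and concern exact arithmetic. We have not treated constraints with only a Lipschitz Jacobian, nor studied the cost of computing (15). For $p\ge2$ and even $\binom Np$, we have identified $\sigma$ with the stable span but have only bounded its value.
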